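\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\def\gC{\mathcal{C}}\def\gD{\mathcal{D}}\def\gE{\mathcal{E}}\def\gH{\mathcal{H}}
\def\gJ{\mathcal{J}}\def\gK{\mathcal{K}}\def\gM{\mathcal{M}}\def\gN{\mathcal{N}}
\def\gR{\mathcal{R}}\def\gS{\mathcal{S}}\def\gT{\mathcal{T}}\def\gV{\mathcal{V}}
\def\gW{\mathcal{W}}\def\gX{\mathcal{X}}\def\gY{\mathcal{Y}}\def\gZ{\mathcal{Z}}

\title{State-to-output decoupling with arbitrary Jordan structure}
\author{Claude}
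\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with state-to-output decoupling, i.e., with the design of a state feedback under which the output components of a linear system carry independent sets of modes. Garone, Ntogramatzidis and Padula solved this problem for right invertible systems, assuming that neither the closed loop nor the minimum-phase invariant zeros have Jordan chains. We prove a version of Rado's theorem for chains of vectors. It yields necessary and sufficient dimension conditions for assigning the modes of each output together with an arbitrary closed-loop Jordan form, with no assumption on the system. The conditions can be tested, and a feedback computed, with polynomially many arithmetic operations. For right invertible systems with any zero structure, we also give solvability conditions when part or all of the spectrum is free. Finally, suppose that each output must display an exact number of modes, none of them a zero, and that the hidden modes need only be stable. For right invertible systems with given zeros, this problem takes polynomially many operations if the real Jordan blocks of the minimum-phase zeros have size at most two. It is NP-hard if size three is allowed.
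\end{abstract}

\section{Introduction}
Since the work of Moore \cite{Moore}, it has been known that the freedom left in a state feedback after pole placement can be used to decide which modes appear in which outputs. A closed-loop eigenvector with the desired visibility has to be picked from a subspace determined by a Rosenbrock pencil, and the design succeeds if the vectors so picked form a basis. The difficulty is to tell from the data whether such a choice exists.

For at most one mode per output, this question was answered in \cite{NTSF} in the context of monotonic tracking. Garone, Ntogramatzidis and Padula \cite{GNP} answered it for any number of modes, under the name of {\em state-to-output decoupling}, by applying Rado's theorem \cite{Rado} to these subspaces. Their conditions concern right invertible systems, and require both the closed loop and the minimum-phase zero dynamics to be diagonalizable. They consist of exponentially many inequalities and, in the presence of complex zeros, also involve a search over integer parameters. The later paper \cite{PFN} determines the dimensions of sums of these subspaces for a single pencil and distinct eigenvalues.

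An extension to Jordan chains is anticipated in \cite[Remark 2]{GNP}, without a statement or a proof. The parameterization of the chains is indeed well understood \cite{KM,SNNP}. Rado's theorem, however, does not apply to them, because the vectors of a chain cannot be chosen independently of each other. Chains also change the answer. Some distributions of modes can only be obtained with a defective closed loop (Example \ref{ex1}), and the conditions of \cite{GNP} cease to be sufficient when a zero is defective (Example \ref{ex2}).

The main result of this paper, Theorem \ref{main}, removes these restrictions. For an arbitrary system, it gives necessary and sufficient dimension conditions under which the modes of each output and the closed-loop Jordan form can be assigned together. The modes may be complex, repeated, shared by several outputs, or equal to invariant zeros. The result is constructive, and requires polynomially many arithmetic operations. It rests on a selection theorem for chains, Theorem \ref{chains}.

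For right invertible systems with any zero structure, we then treat the problems in which some eigenvalues are free. In general this leads to finitely many tests of the same kind (Theorem \ref{BC}). If only an upper bound on the number of modes of each output is given, one family of inequalities suffices, and the search used in \cite{GNP} for complex zeros disappears (Theorem \ref{atmost}). If the numbers are exact and the visible modes are not zeros, the search can be done with polynomially many operations when the real Jordan blocks of the minimum-phase zeros have size at most two (Theorem \ref{easy}). This class contains all the systems considered in \cite{GNP}. With blocks of size three the same problem is NP-hard (Theorem \ref{hard}).

\medskip
{\bf Notation.} We write $\sigma(M)$ for the spectrum of $M$, $M|\gV$ for a restricted or induced map, and $e_i$ for a canonical basis vector. A real subspace is identified with its complexification when it is combined with complex ones. A procedure is called {\em polynomial} if it uses polynomially many exact arithmetic operations and comparisons on real numbers, in terms of the dimensions of the data. The assigned eigenvalues and, from Section \ref{secBC} onwards, the invariant zeros are part of the data. NP-hardness refers to rational data and the usual bit model.

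\section{Problem Statements}
Let $\Sigma=(A,B,C,D)$ be the real system
\[
\gD x=Ax+Bu,\qquad y=Cx+Du,
\]
with $x\in\gX=\R^n$, $u\in\R^m$ and $y\in\R^p$, where $\gD$ is the derivative or the forward shift. Accordingly, $\CC_g$ is the open left half-plane or the open unit disc, and $\R_g=\CC_g\cap\R$. The set $\gZ$ of invariant zeros consists of the points at which
\[
P_\Sigma(\lambda)=\begin{bmatrix}A-\lambda I&B\\ C&D\end{bmatrix}
\]
has less than its normal rank, and $\gZ_g=\gZ\cap\CC_g$.

For a real matrix $F$, let $A_F=A+BF$ and $C_F=C+DF$. The {\em responses} of the pair $(A_F,C_F)$ are the outputs of $\gD x=A_Fx$, $y=C_Fx$. In the tracking problem of \cite{GNP}, the error is such a response, and the feedforward gain is computed once a stabilizing $F$ has been chosen. We therefore concentrate on $F$.

The $i$-th {\em output polynomial} $d_i$ of $F$ is the monic polynomial of least degree such that $e_i^\top C_F\,d_i(A_F)=0$. Its degree $\nu_i$ is the number of modes observable from $y_i$. As the initial state varies, $y_i$ ranges over all solutions of $d_i(\gD)y_i=0$.

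\begin{definition}{\sc [State-to-Output Decoupling]}
The matrix $F$ is {\em decoupling} if every $y$ such that $d_i(\gD)y_i=0$ for $i=1,\dots,p$ is a response of $(A_F,C_F)$.
\end{definition}

This is the Cartesian product formulation of \cite[Theorem 1]{GNP}, which is singled out there as the right one for Jordan chains.

Given real monic polynomials $d=(d_1,\dots,d_p)$, let $(\Lambda_i,\Gamma_i)$ be a real observable single-output pair with characteristic polynomial $d_i$. The {\em model} of $d$ is the observable pair
\[
\Lambda=\diag\{\Lambda_1,\dots,\Lambda_p\},\qquad \Gamma=\diag\{\Gamma_1,\dots,\Gamma_p\}
\]
of order $\nu=\sum_i\deg d_i$. If $d_i=1$, the $i$-th row of $\Gamma$ is zero.

\begin{lemma}\label{model}
The matrix $F$ is decoupling with output polynomials $d$ if and only if there is a real matrix $T$ of full row rank such that
\begin{equation}\label{T}
TA_F=\Lambda T,\qquad C_F=\Gamma T.
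\end{equation}
In this case $\ker T$ is the unobservable subspace of $(A_F,C_F)$.
\end{lemma}
\begin{proof}
The first property says that $(A_F,C_F)$ and $(\Lambda,\Gamma)$ have the same responses. This follows from (\ref{T}) when $T$ is onto. Conversely, if the responses are the same, let $Tx$ be the unique state of the model that produces the same response as $x$. The map $T$ is linear and onto, and its kernel consists of the states with zero response. Applying $\gD$ to a response, and evaluating a response at time zero, we obtain the two equations in (\ref{T}).
\end{proof}

A {\em Jordan list} is a family $\gJ=\bigl((\lambda_a,k_a)\bigr)_{a=1}^q$, with $\lambda_a\in\CC_g$ and integers $k_a\ge1$, in which $(\lambda,k)$ and $(\overline\lambda,k)$ occur equally often. It records the eigenvalues and sizes of the Jordan blocks of a stable real matrix of order $|\gJ|=\sum_a k_a$. We keep the numbering of the problems in \cite{GNP}.

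\begin{problem}
Find a stabilizing and decoupling $F$, whose output polynomials have no roots in $\gZ$, when:
\begin{description}
\item[(A)] the polynomials $d_1,\dots,d_p$ and the Jordan list $\gJ$ of $A_F$ are assigned;
\item[(B)] only the polynomials $d_1,\dots,d_p$ are assigned;
\item[(C)] only the degrees $\nu_1,\dots,\nu_p$ are assigned.
\end{description}
\end{problem}

\begin{problem}
Do the same in cases (A), (B) and (C), allowing roots in $\gZ$.
\end{problem}

\begin{problem}
{\bf (C)} Given $\bar\nu_1,\dots,\bar\nu_p\in\{0,\dots,n\}$, find a stabilizing and decoupling $F$ with $\nu_i\le\bar\nu_i$ for all $i$.
\end{problem}

In Problems 1 and 2 we take $\sum_i\nu_i\le n$, which is clearly necessary. Assigned polynomials have their roots in $\CC_g$, and outside $\gZ$ in Problem 1. Thus, Problems 1A and 1B are special cases of 2A and 2B. In \cite{GNP} all the $k_a$ are equal to one. Problems 3A and 3B of that paper ask for output polynomials that divide assigned ones, so they are finite unions of instances of Problems 2A and 2B.

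\section{Geometric preliminaries}
We refer to \cite{TSH} for the following notions. Let $\gV^\star$ be the largest output-nulling subspace and $\gR^\star$ the reachability subspace on it. A friend of an output-nulling subspace $\gV$ is a matrix $F$ with $A_F\gV\subseteq\gV\subseteq\ker C_F$. The spectrum of $A_F|\gR^\star$ can be assigned freely by a friend. All friends of $\gV^\star$ induce the same map $A_0$ on $\gV^\star/\gR^\star$, and $\sigma(A_0)=\gZ$. The largest stabilizability output-nulling subspace $\gV_g^\star$ is the preimage in $\gV^\star$ of the stable subspace of $A_0$.

Let $\gR(\lambda)$ be the projection of $\ker P_\Sigma(\lambda)$ on the state coordinates. We write $\gR_i^\star$ and $\gR_i(\lambda)$ for the corresponding subspaces of the system $\Sigma_{(i)}$ obtained by deleting the $i$-th output. By convention $\Sigma_{(0)}=\Sigma$. Three facts will be used.

\begin{description}
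\item[(G1)] If $v$ and $v'=Av+Bw$ belong to $\gV^\star$ and $Cv+Dw=0$, then $A_0$ maps the class of $v$ to that of $v'$. Indeed, for a friend $F$ of $\gV^\star$, the vector $v'-A_Fv=B(w-Fv)$ lies in $\gV^\star\cap B\ker D\subseteq\gR^\star$. Consequently, if $F$ is a friend of any $\gV$, then $\gV\cap\gR^\star$ is $A_F$-invariant, and $A_F|\gV/(\gV\cap\gR^\star)$ is similar to a restriction of $A_0$. In particular, $\gV\subseteq\gR^\star$ if $\sigma(A_F|\gV)\cap\gZ=\varnothing$.
\item[(G2)] If $M\subseteq\R\setminus\gZ$ has at least $n$ elements, then $\gR^\star=\sum_{\mu\in M}\gR(\mu)$, see \cite[Proposition 4]{ML}.
\item[(G3)] If $\Sigma$ is right invertible, then $P_\Sigma(\lambda)$ has full row rank for $\lambda\notin\gZ$. Deleting a row preserves this property, so the zeros of each $\Sigma_{(i)}$ lie in $\gZ$.
\end{description}

\subsection{Combinatorial linear algebra of chains}
An {\em independent transversal} of a finite family of subspaces is a choice of one vector from each member such that the chosen vectors are linearly independent. We recall Rado's theorem together with its defect form \cite{Rado,Mirsky}.

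\begin{theorem}{\sc [Rado's Theorem]}\label{rado}
Let $\gS_1,\dots,\gS_q$ be subspaces of a finite-dimensional space, and let $0\le e\le q$. Some subfamily with $q-e$ members has an independent transversal if and only if $\dim\sum_{j\in P}\gS_j\ge\operatorname{card}P-e$ for all $P\subseteq\{1,\dots,q\}$.
\end{theorem}

By multilinearity, the vectors may be taken from fixed bases of the $\gS_j$. Deciding their existence and finding them is then an intersection problem for a linear matroid and a partition matroid, which is polynomial \cite{Edmonds}.

We now replace vectors by sequences. For a vector space $\gW$, let $N$ be the shift on $\gW^k$,
\[
N(v_1,\dots,v_k)=(0,v_1,\dots,v_{k-1}).
\]
If $\gC\subseteq\gW^k$ is an $N$-invariant subspace, the $l$-th entries of its elements form a subspace $\gS_l$. Invariance gives $\gS_1\subseteq\dots\subseteq\gS_k$, and we set $\gS_0=\{0\}$.

\begin{lemma}\label{onechain}
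Let $\gW$ be a finite-dimensional complex vector space, and let $\gC\subseteq\gW^k$ be an $N$-invariant subspace spanned by $c^1,\dots,c^r$. If $\dim\gS_l\ge l$ for $l=1,\dots,k$, then the entries of
\[
c(\tau)=\sum_{b=1}^r\sum_{j=0}^{k-1}\tau^{(r(k-j)+b)^2}\,N^jc^b\in\gC
\]
are linearly independent for all but at most $kr^2(k+1)^2$ values of $\tau\in\CC$.
\end{lemma}
\begin{proof}
Let $\phi_{r(h-1)+b}$ be the $h$-th entry of $c^b$, and let $\rho_l=r(k+1-l)$. Substituting $h=l-j$, we see that the $l$-th entry of $c(\tau)$ is
\[
c_l(\tau)=\sum_{\omega=1}^{rl}\tau^{(\rho_l+\omega)^2}\phi_\omega .
\]
Hence
\begin{equation}\label{wedge}
c_1(\tau)\wedge\dots\wedge c_k(\tau)=\sum_{\omega_1\le r,\;\dots,\;\omega_k\le rk}
\tau^{\sum_l(\rho_l+\omega_l)^2}\;\phi_{\omega_1}\wedge\dots\wedge\phi_{\omega_k}.
\end{equation}
This is a polynomial of degree at most $kr^2(k+1)^2$. We show that it is not zero by finding a term that cannot be cancelled.

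Let $\omega_l^*$ be the least $\omega$ such that $\phi_1,\dots,\phi_\omega$ span a space of dimension $l$. The span of $\phi_1,\dots,\phi_{rl}$ contains $\gS_l$, so $\omega_l^*\le rl$. The vectors $\phi_{\omega_1^*},\dots,\phi_{\omega_k^*}$ are independent. Thus, $\omega^*$ gives a non-zero term of (\ref{wedge}).

Let $\omega=(\omega_1,\dots,\omega_k)$ give any non-zero term. Its entries are distinct; let $\omega'$ be their increasing rearrangement. Since $\phi_{\omega'_1},\dots,\phi_{\omega'_l}$ are independent, $\omega_l'\ge\omega_l^*$ for each $l$. Therefore
\[
\sum_l(\rho_l+\omega_l)^2\;\ge\;\sum_l(\rho_l+\omega'_l)^2\;\ge\;\sum_l(\rho_l+\omega^*_l)^2 .
\]
The first inequality is the rearrangement inequality. As $\rho_1>\dots>\rho_k$, it is strict unless $\omega=\omega'$. The second is strict unless $\omega'=\omega^*$. So $\omega^*$ gives the only non-zero term of lowest degree.
\end{proof}

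\begin{theorem}{\sc [Selection of Chains]}\label{chains}
For $a=1,\dots,q$, let $\gC_a\subseteq(\CC^n)^{k_a}$ be an $N$-invariant subspace, with spaces of entries $\gS_{a,l}$. The following statements are equivalent:
\begin{enumerate}
\item one element can be chosen from each $\gC_a$ so that all the $\sum_ak_a$ entries are linearly independent;
\item $\dim\sum_a\gS_{a,l_a}\ge\sum_al_a$ whenever $0\le l_a\le k_a$ for all $a$;
\item the family of all $\gS_{a,l}$ with $1\le l\le k_a$ has an independent transversal.
\end{enumerate}
There is a polynomial procedure that tests these statements and, if they hold, finds the elements in the first.
\end{theorem}
\begin{proof}
The first statement implies the second, since the first $l_a$ entries of an element of $\gC_a$ lie in $\gS_{a,l_a}$.

Assume the second. Given a set $P$ of pairs $(a,l)$, let $l_a$ be the largest $l$ with $(a,l)\in P$, or zero if there is none. Then $\sum_{(a,l)\in P}\gS_{a,l}=\sum_a\gS_{a,l_a}$ and $\operatorname{card}P\le\sum_al_a$. Theorem \ref{rado} gives the third statement.

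Finally, let $\xi_{a,l}\in\gS_{a,l}$ be independent. We treat $a=1,\dots,q$ in turn. Let $\gW$ be the quotient of $\CC^n$ by the span of the current vectors whose first index is not $a$. The image of $\gS_{a,l}$ in $\gW$ has dimension at least $l$, because it contains the classes of $\xi_{a,1},\dots,\xi_{a,l}$. Lemma \ref{onechain}, applied to the image of $\gC_a$ in $\gW^{k_a}$, gives an element of $\gC_a$ whose entries are independent in $\gW$. We replace the $\xi_{a,l}$ by these entries, which preserves the independence of the whole family. After $q$ steps the first statement holds.

The procedure consists of one matroid intersection and, at each step, of polynomially many trials of $\tau$.
\end{proof}

\begin{remark}
Dimension conditions do not decide in general whether a linear space of matrices has an invertible element, as the skew-symmetric matrices of order three show. Other classes for which they do are discussed in \cite{IKQS}. The hypothesis of Lemma \ref{onechain} is modelled on the P\'olya condition for Birkhoff interpolation at generic nodes \cite{LJR}, and $\omega^*$ is the greedy basis of matroid theory.
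\end{remark}

\section{Solution of Problems 1A and 2A}
In this section $\Sigma$ is arbitrary. Fix $d$ and its model $(\Lambda,\Gamma)$. As is customary in model matching, we run the plant and the model side by side. For $\lambda\in\CC$ and $k\ge1$, let $\gT(\lambda,k)$ be the space of complex sequences $(v_l,w_l,\theta_l)_{l=1}^k$, called {\em chains}, such that
\begin{equation}\label{chain}
P_\Sigma(\lambda)\begin{bmatrix}v_l\\ w_l\end{bmatrix}=\begin{bmatrix}v_{l-1}\\ \Gamma\theta_l\end{bmatrix},
\qquad(\Lambda-\lambda I)\,\theta_l=\theta_{l-1},\qquad l=1,\dots,k,
\end{equation}
where $v_0=0$ and $\theta_0=0$. This space is the kernel of a block bidiagonal matrix, and it is invariant under the shift. We define:
\begin{itemize}
\item $\gS_l(\lambda,k)\subseteq\CC^n$, the space of the vectors $v_l$ of these chains, for $0\le l\le k$;
\item $\gH(\lambda,k)$, the space of the classes of their last vectors $\theta_k$ in $\CC^\nu/\ima(\Lambda-\lambda I)$, with $\gH(\lambda,0)=\{0\}$.
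\end{itemize}
The dimension $g_\lambda$ of this quotient is the number of indices $i$ with $d_i(\lambda)=0$. Given a Jordan list $\gJ$, let $\kappa_1(\lambda)\ge\kappa_2(\lambda)\ge\dots$ be the sizes $k_a$ with $\lambda_a=\lambda$, followed by zeros. A {\em selection} is a choice of one chain from each $\gT(\lambda_a,k_a)$.

We first describe solvability in terms of vectors. The point is that the two requirements below can be met separately, and without regard to complex conjugation.

\begin{lemma}\label{vectors}
Let $|\gJ|=n$. Problem 2A is solvable if and only if there is a selection whose vectors $v_l$ form a basis of $\CC^n$, and a possibly different selection whose vectors $\theta_l$ span $\CC^\nu$.
\end{lemma}
\begin{proof}
Let $J$ be a real matrix with Jordan list $\gJ$. Let $\gE$ be the linear space of the real solutions $(V,W,\Theta)$ of
\begin{equation}\label{syl}
AV+BW=VJ,\qquad CV+DW=\Gamma\Theta,\qquad\Lambda\Theta=\Theta J .
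\end{equation}
If $V$ is invertible and $\Theta$ has full row rank, then $F=WV^{-1}$ and $T=\Theta V^{-1}$ satisfy $A_F=VJV^{-1}$ and (\ref{T}). So $F$ solves the problem. Conversely, a solution $F$ with $A_FV=VJ$ and $V$ invertible yields such an element $(V,FV,TV)$ of $\gE$, by Lemma \ref{model}.

The problem is thus solvable if and only if the product of $\det V$ and some $\nu\times\nu$ minor of $\Theta$ is a non-zero polynomial on $\gE$. This happens if and only if both factors are non-zero. A polynomial vanishes on $\gE$ if and only if it vanishes on its complexification, which is the space of complex solutions of (\ref{syl}). Over $\CC$, we may put $J$ in Jordan form by multiplying $V$, $W$ and $\Theta$ on the right by a fixed invertible matrix. Read by columns, (\ref{syl}) then describes exactly the selections.
\end{proof}

The passage from complex to real solutions plays the role that Kimura's lemma \cite{Kimura} has in \cite{GNP}.

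\begin{lemma}\label{spanning}
For any Jordan list $\gJ$, there is a selection whose vectors $\theta_l$ span $\CC^\nu$ if and only if
\begin{equation}\label{II}
\dim\gH\bigl(\lambda,\kappa_h(\lambda)\bigr)\ge g_\lambda-h+1
\qquad\text{for all }\lambda\in\sigma(\Lambda)\text{ and }h=1,\dots,g_\lambda .
\end{equation}
\end{lemma}
\begin{proof}
The span of the $\theta_l$ is $\Lambda$-invariant. If it is a proper subspace, $\Lambda$ has an eigenvalue on the quotient. Hence the $\theta_l$ span $\CC^\nu$ if and only if they span it modulo $\ima(\Lambda-\lambda I)$ for every $\lambda\in\sigma(\Lambda)$. This image contains all the $\theta_l$ of a chain with $\lambda_a\ne\lambda$, and all but possibly the last one of a chain with $\lambda_a=\lambda$. So each $\lambda$ can be treated separately. What is needed is a choice of vectors $\vartheta_h\in\gH_h=\gH(\lambda,\kappa_h(\lambda))$ that span a space of dimension $g_\lambda$.

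A chain preceded by a zero term is again a chain, so $\gH_1\supseteq\gH_2\supseteq\dots$. The span of the $\vartheta_j$ is therefore contained in $\spn\{\vartheta_1,\dots,\vartheta_{h-1}\}+\gH_h$, which shows that (\ref{II}) is necessary. If (\ref{II}) holds, we can choose $\vartheta_{g_\lambda},\dots,\vartheta_1$ in this order, each outside the span of those already chosen.
\end{proof}

We can now state the main result in terms of the problem data.

\begin{theorem}\label{main}
Let $\Sigma$ be any system, and let $|\gJ|=n$. Problem 2A, and in particular Problem 1A, is solvable if and only if (\ref{II}) holds and
\begin{equation}\label{I}
\dim\Bigl(\sum_{a=1}^q\gS_{l_a}(\lambda_a,k_a)\Bigr)\ge\sum_{a=1}^ql_a
\end{equation}
for all integers $l_1,\dots,l_q$ with $0\le l_a\le k_a$.
\end{theorem}
\begin{proof}
The sequences $(v_1,\dots,v_{k_a})$ coming from $\gT(\lambda_a,k_a)$ form an $N$-invariant subspace. By Theorem \ref{chains}, the first selection in Lemma \ref{vectors} exists if and only if (\ref{I}) holds. By Lemma \ref{spanning}, the second exists if and only if (\ref{II}) holds.
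\end{proof}

It remains to compute the feedback.

\begin{theorem}\label{construct}
If (\ref{II}) and (\ref{I}) hold, then $F=WV^{-1}$ solves Problem 2A for almost all real solutions of (\ref{syl}), and every solution of the problem has this form. There is a polynomial procedure that decides Problem 2A and finds a solution when one exists.
\end{theorem}
\begin{proof}
The first assertion follows from the proof of Lemma \ref{vectors}, as a non-zero polynomial on $\gE$ vanishes on a set of measure zero.

Condition (\ref{II}) consists of at most $\nu$ rank tests, and (\ref{I}) is tested as in Theorem \ref{chains}. The proofs above construct a complex solution of (\ref{syl}) with $V$ invertible, and one with $\Theta$ of full row rank. Write either of them as $E'+\mathrm{i}E''$ with $E',E''\in\gE$. The relevant minor of $E'+\tau E''$ is a non-zero polynomial in $\tau$ of degree at most $n$. So one of any $n+1$ real values of $\tau$ gives a real solution with the same rank property. If $E_1$ and $E_2$ are the two real solutions obtained, then $\tau E_1+(1-\tau)E_2$ has both properties for all but at most $2n$ values of $\tau$.
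\end{proof}

\begin{remark}
Suppose that all $k_a=1$ and the $\lambda_a$ are distinct. Then $\gS_1(\lambda_a,1)$ equals $\gR_i(\lambda_a)$ if $d_i(\lambda_a)=0$, and equals $\gR(\lambda_a)$ if $\lambda_a$ is hidden. For Problem 1A and a right invertible system, (\ref{II}) is then automatic by (G3), and (\ref{I}) is the condition of \cite[Theorem 8]{GNP}. At the other extreme, with no outputs, Problem 2A asks which Jordan forms $A+BF$ can have. For reachable pairs this is the subject of Rosenbrock's theorem \cite{Rosenbrock}.

The proofs in this section use only the observability of $(\Lambda,\Gamma)$. With $g_\lambda=\dim\ker(\Lambda-\lambda I)$, they therefore apply to any assigned model of the responses, for example to the decoupling of groups of outputs.
\end{remark}

\begin{example}\label{ex1}
In continuous time, let
\[
A=-I_3,\qquad B=\begin{bmatrix}1&1\\0&0\\0&0\end{bmatrix},\qquad C=0,\qquad D=I_2 .
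\]
The only zero is $-1$, and it is semisimple. Take $d_1=d_2=s+1$ and $\gJ=\bigl((-1,2),(-1,1)\bigr)$. We find $\gS_1(-1,2)=\ima B$ and $\gS_2(-1,2)=\gS_1(-1,1)=\CC^3$. Moreover, $\dim\gH(-1,2)=2$ and $\dim\gH(-1,1)=1$. The conditions hold, and $u=(x_2,x_3)$ is a solution.

On the other hand, no decoupling feedback with $A_F$ diagonalizable has $\nu_1=\nu_2=1$, whatever the eigenvalues. It would have eigenvectors $v_1,v_2$ with $Fv_i=e_i$. These satisfy $(\lambda_i+1)v_i=Be_i$, so they would be parallel, which is impossible.
\end{example}

\section{Solution of Problems 1B, 1C, 2B and 2C}\label{secBC}
From now on $\Sigma$ is right invertible, while its zero structure remains arbitrary. We show that a free eigenvalue can be accounted for by one copy of a subspace $\gR_i^\star$.

Consider polynomials $d$, a Jordan list $\gJ$ and non-negative integers $\eta=(\eta_0,\dots,\eta_p)$ with $|\gJ|+\sum_i\eta_i=n$. We call the triple $(d,\gJ,\eta)$ {\em admissible} if (\ref{II}) holds and
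\begin{equation}\label{III}
\dim\Bigl(\sum_a\gS_{l_a}(\lambda_a,k_a)+\sum_{i\in P}\gR_i^\star\Bigr)\ge\sum_al_a+\sum_{i\in P}\eta_i
\end{equation}
for all $0\le l_a\le k_a$ and all $P\subseteq\{0,\dots,p\}$. As in Theorem \ref{chains}, condition (\ref{III}) says that the subspaces $\gS_l(\lambda_a,k_a)$, $1\le l\le k_a$, together with $\eta_i$ copies of each $\gR_i^\star$, have an independent transversal. Testing a given triple is therefore polynomial.

\begin{lemma}\label{suff}
If $(d,\gJ,\eta)$ is admissible, there is a stabilizing and decoupling $F$ whose $i$-th output polynomial is $d_i$ times $\eta_i$ linear factors with roots outside $\gZ$. Such an $F$ can be found by a polynomial procedure.
\end{lemma}
\begin{proof}
Take an independent transversal, and consider a vector chosen from a copy of $\gR_i^\star$. The span of the other vectors does not contain $\gR_i^\star$. By (G2) and (G3), among any $n$ points of $\R_g\setminus\gZ$ there is a point $\mu$ such that this span does not contain $\gR_i(\mu)$. We may thus replace the vector by one of $\gR_i(\mu)$, with $\mu$ different from all the eigenvalues used so far. We add $(\mu,1)$ to $\gJ$ and, if $i\ge1$, we multiply $d_i$ by $s-\mu$.

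A chain at $\lambda$ involves only the generalized eigenspace of $\Lambda$ for $\lambda$. Hence the spaces $\gS_l$ and the conditions (\ref{II}) at the previous eigenvalues do not change. At the new eigenvalue we have $\gS_1(\mu,1)=\gR_i(\mu)$, and (\ref{II}) holds because $P_\Sigma(\mu)$ is onto. Once all the copies have been treated, Theorems \ref{main} and \ref{construct} apply.
\end{proof}

\begin{lemma}\label{nec}
Let $F$ be stabilizing and decoupling, with output polynomials $d_i'$. Let $\Omega\supseteq\gZ$ be a finite self-conjugate set. Let $d_i$ be the factor of $d_i'$ that collects its roots in $\Omega$, and let $\gJ$ list the Jordan blocks of $A_F$ with eigenvalues in $\Omega$. Set $\eta_i=\deg d_i'-\deg d_i$ for $i\ge1$, and $\eta_0=n-|\gJ|-\sum_{i\ge1}\eta_i$. Then $(d,\gJ,\eta)$ is admissible.
\end{lemma}
\begin{proof}
Write $\gX=\gX'\oplus\gX''$, where $\gX'$ and $\gX''$ are the spectral subspaces of $A_F$ for $\Omega$ and for its complement. The map $T$ of Lemma \ref{model} sends them onto the corresponding spectral subspaces $\gY'$ and $\gY''$ of the model of $d'$.

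The restriction of this model to $\gY'$ is a model of $d$. As $v$ runs through a Jordan basis of $\gX'$, the triples $(v,Fv,Tv)$ form a selection. Its state vectors are a basis of $\gX'$, and the vectors $Tv$ span $\gY'$. Lemma \ref{spanning} gives (\ref{II}).

Next, $\gY''=\gY_1\oplus\dots\oplus\gY_p$, where $\gY_i$ is invariant, has dimension $\eta_i$, and affects only the $i$-th output. Put $\gX_0=\gX''\cap\ker T$ and $\gX_i=\gX''\cap T^{-1}\gY_i$. For $i=0,\dots,p$, the subspace $\gX_i$ is output-nulling for $\Sigma_{(i)}$, with friend $F$. By (G1) and (G3), $\gX_i\subseteq\gR_i^\star$. Since $\gX''/\gX_0=\bigoplus_{i\ge1}\gX_i/\gX_0$, we have $\dim\gX_0=\eta_0$, and $\gX''$ has a basis made of $\eta_i$ vectors from each $\gR_i^\star$. The bases of $\gX'$ and $\gX''$ together form the required transversal.
\end{proof}

\begin{theorem}\label{BC}
Let $\Sigma$ be right invertible.
\begin{enumerate}
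\item Problem 2B, and in particular Problem 1B, is solvable if and only if there is an admissible triple with the assigned $d$, with $\eta_1=\dots=\eta_p=0$, and with all $\lambda_a\in\gZ_g\cup\sigma(\Lambda)$.
\item Problem 2C is solvable if and only if there is an admissible triple with all $\lambda_a$ and all roots of the $d_i$ in $\gZ_g$, and with $\deg d_i+\eta_i=\nu_i$ for $i\ge1$.
\item Problem 1C is solvable if and only if there is a triple as in the second statement with $d_1=\dots=d_p=1$.
\end{enumerate}
In each case there are finitely many candidate triples.
\end{theorem}
\begin{proof}
Sufficiency is Lemma \ref{suff}. Necessity is Lemma \ref{nec}, with $\Omega=\gZ\cup\sigma(\Lambda)$ in the first statement and $\Omega=\gZ$ in the others.
\end{proof}

\begin{example}\label{ex2}
For real semisimple zeros, the hidden modes enter the conditions of \cite[Theorem 12]{GNP} only through $\gV_g^\star$. This is not enough in general. In continuous time, let
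\[
A=\begin{bmatrix}-1&0\\1&-1\end{bmatrix},\qquad B=D=I_2,\qquad C=0,\qquad\nu_1=0,\quad\nu_2=1.
\]
Then $\gV_g^\star=\R^2$ and $\gR_2^\star=\spn\{e_2\}$, so those conditions hold. However, $\gR^\star=\{0\}$ forces $\eta_0=0$ and $\gJ=\bigl((-1,1)\bigr)$. Since $\gS_1(-1,1)=\gR_2^\star$, condition (\ref{III}) fails, and Problem 1C has no solution.
\end{example}

\section{Solution of Problem 3C}
With upper bounds only, the whole of $\gV_g^\star$ can be hidden, and no search is needed. The inequalities below are those of \cite{NTSF} when $\bar\nu_i=1$. For real semisimple zeros they are, in a different notation, those of \cite[Section 6.3]{GNP}. We show that they are exact for every zero structure.

\begin{theorem}\label{atmost}
Let $\Sigma$ be right invertible. Problem 3C is solvable if and only if
\begin{equation}\label{IV}
\dim\Bigl(\gV_g^\star+\sum_{i\in P}\gR_i^\star\Bigr)\ge n-\sum_{i\notin P}\bar\nu_i
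\qquad\text{for all }P\subseteq\{1,\dots,p\}.
\end{equation}
The condition can be tested, and a solution found, by a polynomial procedure.
\end{theorem}
\begin{proof}
Assume (\ref{IV}). Apply Theorem \ref{rado} in $\gX/\gV_g^\star$ to $\bar\nu_i$ copies of the image of each $\gR_i^\star$, with $e=\sum_i\bar\nu_i-\dim(\gX/\gV_g^\star)$. We obtain a real basis of a complement of $\gV_g^\star$, in which at most $\bar\nu_i$ vectors are drawn from $\gR_i^\star$. As in Lemma \ref{suff}, we replace each of them by a real $v\in\gR_i(\mu)$ with $\mu\in\R_g$. Set $Fv=w$, where $(v,w)\in\ker P_{\Sigma_{(i)}}(\mu)$. On $\gV_g^\star$, let $F$ agree with a friend that makes the motion on $\gV_g^\star$ stable. Then $F$ is stabilizing, $\gV_g^\star$ is unobservable, and each of the remaining basis vectors is an eigenvector that affects only its own output. So $F$ solves the problem, and all the steps are polynomial.

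Conversely, let $F$ be a solution and fix $P$. The initial states $x_0$ for which $y_i=0$ for all $i\notin P$ form a subspace of dimension at least $n-\sum_{i\notin P}\bar\nu_i$. It suffices to show that any such $x_0$ lies in $\gV_g^\star+\sum_{i\in P}\gR_i^\star$.

By right invertibility, there are real polynomial vectors $v_i(s),w_i(s)$ and a non-zero polynomial $\chi_i(s)$ such that
\[
P_\Sigma(s)\begin{bmatrix}v_i(s)\\ w_i(s)\end{bmatrix}=\begin{bmatrix}0\\ \chi_i(s)\,e_i\end{bmatrix}.
\]
For every real $\mu\notin\gZ$ we have $v_i(\mu)\in\gR_i(\mu)\subseteq\gR_i^\star$. Hence the coefficients of $v_i$ lie in $\gR_i^\star$.

Call a signal stable if it is a response of some stable autonomous linear system. The closed-loop output $y_i$ from $x_0$ is stable, and the method of undetermined coefficients gives a stable $f_i$ with $\chi_i(\gD)f_i=y_i$. Then $\bigl(v_i(\gD)f_i,\,w_i(\gD)f_i\bigr)$ is a stable state-input trajectory of $\Sigma$, with state in $\gR_i^\star$ and output $y_ie_i$. Subtract these trajectories, for $i\in P$, from the closed-loop trajectory. The result is stable and has zero output. Its state stays in $\gV^\star$ and, by (G1), projects to a stable free motion of $A_0$. Its initial state therefore lies in $\gV_g^\star$, as required.
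\end{proof}

\section{The complexity of Problems 1B and 1C}
Theorem \ref{BC} may involve exponentially many Jordan lists. We now examine when this search can be avoided. Let $\delta(\Sigma)$ be the largest size of a block associated with $\gZ_g$ in the {\em real} Jordan form of $A_0$, or zero if $\gZ_g$ is empty. Thus, $\delta(\Sigma)\le2$ means that the non-real minimum-phase zeros are semisimple and the real ones have chains of length at most two.

\subsection{Blocks of size at most two}
A closed-loop chain can be longer than those of $A_0$ and $\Lambda$, because it can pass through $\gR^\star$. The next lemma shows that this is never needed in Problems 1B and 1C.

\begin{lemma}\label{shift}
Let $F$ be stabilizing and decoupling, with output polynomials $d$ that have no roots in $\gZ$. There is a stabilizing and decoupling $F'$, with the same output polynomials, such that:
\begin{itemize}
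\item the Jordan blocks of $A_{F'}$ at the points of $\sigma(\Lambda)$ are those of $\Lambda$;
\item no Jordan block of $A_{F'}$ at a point $z\in\gZ$ is larger than the largest block of $A_0$ at $z$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $T$ be as in Lemma \ref{model}, and put $\gN=\ker T$ and $\gK=\gN\cap\gR^\star$. By (G1), $\gK$ is $A_F$-invariant and $A_F|\gN/\gK$ is similar to a restriction of $A_0$. Moreover, $A_F|\gX/\gN$ is similar to $\Lambda$. These two maps have disjoint spectra, so $A_F|\gX/\gK$ is similar to their direct sum.

Let $\Pi$ be a real projector onto $\gK$, and let $A_\varepsilon=A_F+\varepsilon\Pi$. This shifts the spectrum on $\gK$ by $\varepsilon$, and leaves the map on $\gX/\gK$ unchanged. For small $\varepsilon\ne0$, the matrix $A_\varepsilon$ is stable and $\sigma(A_\varepsilon|\gK)$ avoids $\gZ\cup\sigma(\Lambda)$. So $A_\varepsilon$ has the two stated properties. Also $TA_\varepsilon=\Lambda T$, because $T\Pi=0$.

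It remains to realize the pair $(A_\varepsilon,C_F)$ by a feedback. Choose a friend $F_0$ of $\gR^\star$ with $\sigma(A_{F_0}|\gR^\star)\cap\sigma(A_F)=\varnothing$. For small $\varepsilon$, the Sylvester equation
\[
A_{F_0}Y-YA_\varepsilon=\varepsilon\Pi
\]
has a unique solution $Y:\gX\to\gR^\star$, which tends to zero with $\varepsilon$. Put $V=I+Y$ and $W=F+F_0Y$. Then $V$ is invertible and
\[
AV+BW=A_F+A_{F_0}Y=VA_\varepsilon,\qquad CV+DW=C_F+C_{F_0}Y=C_F .
\]
With $F'=WV^{-1}$, the pair $(A_{F'},C_{F'})$ is similar to $(A_\varepsilon,C_F)$.
\end{proof}

Let $\nu=\nu_1+\dots+\nu_p$, and define subspaces $\gM_1,\dots,\gM_\nu$ as follows. For Problem 1B they are the $\gS_l(\lambda,k)$, where $(\lambda,k)$ runs through the Jordan blocks of $\Lambda$ and $1\le l\le k$. For Problem 1C they are $\nu_i$ copies of $\gR_i^\star$, for $i=1,\dots,p$. In both problems the chains at a zero $z$ have $\theta_l=0$, so they depend only on $\Sigma$, and $\gS_1(z,1)=\gR(z)$. We call:
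\begin{itemize}
\item a {\em single}, any vector of $\gR^\star$, or of $\gR(z)$ with $z\in\gZ_g$ real;
\item a {\em pair}, any element of $\gR(z)\times\gR(\overline z)$ with $z\in\gZ_g$ non-real, or of $\gS_1(z,2)\times\gS_2(z,2)$ with $z\in\gZ_g$ real.
\end{itemize}
The two vectors of a pair need not be conjugate, and need not form a chain.

\begin{lemma}\label{pairs}
Let $\Sigma$ be right invertible with $\delta(\Sigma)\le2$. Problem 1B or 1C is solvable if and only if $\CC^n$ has a basis made of one vector from each $\gM_j$, some singles and some pairs.
\end{lemma}
\begin{proof}
Given a solution, apply Lemma \ref{shift} and then Lemma \ref{nec}, with $\Omega=\gZ\cup\sigma(\Lambda)$ for Problem 1B and $\Omega=\gZ$ for Problem 1C. In the resulting list, the blocks at real zeros have size one or two. Those at non-real zeros have size one and come in conjugate pairs. Hence the transversal is a basis of the stated kind.

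Conversely, such a basis defines a Jordan list. We take one block $(z,1)$ for each single from $\gR(z)$, and the blocks $(z,1),(\overline z,1)$ or $(z,2)$ for each pair. In Problem 1B we add the blocks of $\Lambda$. Let $\eta_0$ be the number of singles from $\gR^\star$, and take $d$ and the other $\eta_i$ as in Theorem \ref{BC}. The basis is an independent transversal, so (\ref{III}) holds.

For Problem 1C, condition (\ref{II}) is empty. For Problem 1B, let $\lambda\in\sigma(\Lambda)$. Since $P_\Sigma(\lambda)$ is onto, (\ref{chain}) can be solved for every $\theta_k\in\ker(\Lambda-\lambda I)^k$. So $\dim\gH(\lambda,k)$ is the number of blocks of $\Lambda$ at $\lambda$ of size at most $k$. For $k=\kappa_h(\lambda)$ this number is at least $g_\lambda-h+1$, which gives (\ref{II}). Lemma \ref{suff} completes the proof.
\end{proof}

In the {\em linear matroid parity problem}, one is given finitely many couples of vectors, and looks for a largest subfamily whose vectors are all linearly independent. It can be solved with polynomially many field operations \cite{Lovasz,GS}.

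\begin{theorem}\label{easy}
For right invertible systems with $\delta(\Sigma)\le2$, there is a polynomial procedure that decides Problems 1B and 1C and finds a solution when one exists.
\end{theorem}
\begin{proof}
By multilinearity of the determinant, each vector in Lemma \ref{pairs} can be taken from a fixed basis of the subspace it is drawn from. This leaves polynomially many singles and pairs.

Fix $h\in\{0,\dots,n\}$, and let $f_1,\dots,f_{\nu+h}$ be a basis of the second summand of $\CC^n\oplus\CC^{\nu+h}$. Consider the following couples in this space:
\begin{itemize}
\item $(v,f_j)$, with $j\le\nu$ and $v$ in the fixed basis of $\gM_j$;
\item $(v,f_j)$, with $j>\nu$ and $v$ a single;
\item all the pairs.
\end{itemize}
A subfamily forms a basis if and only if each $f_j$ occurs exactly once and the other vectors form a basis of $\CC^n$. The latter is a basis as in Lemma \ref{pairs}, with $h$ singles. Thus, $n+1$ parity problems decide solvability and produce an admissible triple. Lemma \ref{suff} then gives the feedback.
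\end{proof}

\subsection{Blocks of size three}

\begin{theorem}\label{hard}
Deciding the solvability of Problem 1B, or of Problem 1C, is NP-hard. This holds even if $\nu_1=\dots=\nu_p=1$ and $\Sigma$ is square, invertible, reachable and minimum-phase, with rational zeros each having a single Jordan block of size three.
\end{theorem}
\begin{proof}
We reduce from three-dimensional matching, which is NP-complete \cite{GJ}. An instance consists of a partition of $\{1,\dots,3q\}$ into sets $U_1,U_2,U_3$ of size $q$, and of triples $(t_{a,1},t_{a,2},t_{a,3})\in U_1\times U_2\times U_3$ for $a=1,\dots,L$. The question is whether $q$ of the triples cover all the elements.

Let $m=p=3q$, $n=3L$ and $z_a=-1/(a+1)$. Consider the system
\[
\gD x_{a,j}=z_a\,x_{a,j}+x_{a,j-1}+u_{t_{a,j}}\quad(j=1,2,3),\qquad y=u,
\]
where $x_{a,0}=0$. Here $\gV^\star=\gX$, $\gR^\star=\{0\}$ and $A_0=A$. The $z_a$ are distinct and each $x_{a,1}$ is driven by an input, so the system is reachable. It has all the stated properties, in continuous and in discrete time.

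Fix any $\lambda_1,\dots,\lambda_p\in\R_g\setminus\gZ$. We claim that Problem 1B with $d_i=s-\lambda_i$ is solvable if and only if a cover exists. Since this criterion does not depend on the $\lambda_i$, it proves the theorem for Problem 1C. For Problem 1B one may take $\lambda_i=-1/(L+1+i)$.

We first show that solvability means that the vectors $v_i=(\lambda_iI-A)^{-1}Be_i$ form a basis of a complement of some $A$-invariant subspace $\gN$. If they do, the feedback with $F\gN=\{0\}$ and $Fv_i=e_i$ is a solution. Conversely, let $F$ be a solution. With $\Lambda=\diag\{\lambda_i\}$ and $\Gamma=I$, Lemma \ref{model} gives $T=F$. So $\gN=\ker F$ is $A_F$-invariant, and $A_F=A$ on it. Since no $\lambda_i$ is in $\sigma(A)$, the subspace $\gN$ has an $A_F$-invariant complement. The vectors of this complement that $F$ maps to $e_1,\dots,e_p$ are eigenvectors for $\lambda_1,\dots,\lambda_p$, so they are the $v_i$.

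As the $z_a$ are distinct, the $A$-invariant subspaces of codimension $p$ are exactly
\[
\gN=\{x:\;x_{a,j}=0\text{ for all }a\text{ and all }j\le c_a\},\qquad c_a\in\{0,1,2,3\},\quad\sum_ac_a=3q .
\]
The $v_i$ span a complement of $\gN$ if and only if the square matrix $M$ of their coordinates $(a,j)$ with $j\le c_a$ is invertible. The coordinate $(a,j)$ of $v_i$ equals $(\lambda_i-z_a)^{-(j-h+1)}$ if $i=t_{a,h}$ for some $h\le j$, and is zero otherwise.

Suppose that $M$ is invertible. Its rows $(a,1)$ are supported on the $q$ columns in $U_1$, so at most $q$ of the $c_a$ are positive. Since $\sum_ac_a=3q$, exactly $q$ of them are positive. As $M$ has no zero column, the corresponding triples cover all the elements.

Conversely, given a cover, put $c_a=3$ for its triples and $c_a=0$ for the others. The triples of a cover are disjoint. Up to a permutation, $M$ is then block diagonal, with triangular blocks whose diagonal entries are non-zero. So $M$ is invertible.
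\end{proof}

\section*{Concluding remarks}
We have obtained necessary and sufficient conditions for state-to-output decoupling with assigned output polynomials and an assigned closed-loop Jordan form, for an arbitrary linear system. The step that makes this possible is Theorem \ref{chains}: as far as linear independence is concerned, the vectors of a Jordan chain behave as if they could be chosen separately.

For right invertible systems, the same tool gives solvability conditions when some eigenvalues are free. Problem 3C is then polynomial for every zero structure. Problems 1B and 1C are polynomial when the real Jordan blocks of the minimum-phase zeros have size at most two, and are NP-hard with blocks of size three. For Problems 2B and 2C, Theorem \ref{BC} gives a finite test, but we have not determined their complexity when $\delta(\Sigma)\le2$.

\end{document}
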